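# Bounding Contrastive Mutual Information without the Single-Label Assumption: Equality at Symmetric Designs

Claude

*Autonomous unpublished manuscript*

## Abstract

Choi and Lee evaluate mutual information (MI) losses on two benchmarks. The supervised one targets the MI $I(X;Y)$ between a sample and its label. The contrastive one targets the MI $I(X_1;X_2)$ between two samples of the same class. The targets coincide when every sample determines its label. We ask how small the contrastive target can be without this assumption. For every dataset with $K$ labels, we prove
$$I(X_1;X_2)\ge d\big(e^{I(X;Y)}/K\,\big\|\,1/K\big),$$
where $d$ is the binary KL divergence. When $0<I(X;Y)<\log K$, equality holds exactly when the label posteriors form a symmetric block design, such as a projective plane. A stronger form of the inequality gives, for uniform labels, the exact minimum of $I(X_1;X_2)$ at every classification accuracy $\alpha\ge 1/K$. For uniform labels and large $K$, the minimum given $I(X;Y)$ has a threshold at $\frac12\log K$. At any fixed distance or more below the threshold, we determine the minimum within a constant factor. Above it, we find the second-order term when $H(Y|X)\to\infty$.

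## 1 Introduction

Neural MI estimators [Belghazi et al., 2018; van den Oord et al., 2018; Poole et al., 2019] are hard to evaluate on real data, where the true MI is rarely known. Choi and Lee [2022] obtain a ground truth from class labels. Their Theorems 7 and 8 show that, if each sample has exactly one possible label, then
$$I(X_1;X_2)=I(X;Y)=H(Y). \tag{1}$$
Supervised and contrastive learning then become two ways of estimating the same number. They point out that datasets such as ImageNet violate the assumption, so that (1) no longer applies.

Data processing always gives $I(X_1;X_2)\le I(X;Y)$. The other direction is the one a benchmark needs. If a contrastive loss reports a small value on a dataset with informative labels, we would like to know whether the loss has failed or the target is small. The chain rule gives $I(X_1;X_2)\ge 2I(X;Y)-H(Y)$, which is vacuous until a sample carries half of the label entropy.

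In this paper, we determine how much of (1) survives. We begin with a dataset on 993 labels whose supervised target is 3.43 nats and whose contrastive target is 0.078 nats. We then prove an inequality, valid for every label distribution and sample space, which shows that this example is exactly optimal. Its nontrivial equality cases are the symmetric designs. As a result, the worst-case gap between the benchmarks encodes the existence of projective planes and Hadamard matrices. Finally, for uniform labels, we give a second lower bound and constructions for all large $K$, which describe the worst case on both sides of $\frac12\log K$.

## 2 Background & Related works

**The two benchmarks.** A *dataset* is a joint law of $(X,Y)$, where $Y\in[K]$, $K\ge2$, and $X$ takes values in any measurable space. It is *balanced* if the law $\pi$ of $Y$ is uniform. Given $Y$, the samples $X_1,X_2$ are drawn independently from $\mathbb P_{X|Y}$. All logarithms are natural. We write
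$$I_{\rm SL}=I(X;Y),\qquad I_{\rm CL}=I(X_1;X_2).$$
Conditional independence gives $I(X_1,X_2;Y)=2I_{\rm SL}-I_{\rm CL}$, that is,
$$I_{\rm CL}=2I_{\rm SL}-H(Y)+H(Y|X_1,X_2). \tag{2}$$
For $0\le t\le\log K$, the worst case is
$$\mathcal J_K(t)=\min\{I_{\rm CL}:\ \text{balanced datasets with } K \text{ labels and } I_{\rm SL}=t\}.$$
Appendix A.3 shows that the minimum is attained.

**Posteriors and Sibson's information.** Let $p_x(y)=\mathbb P(Y=y|X=x)$. The density of $\mathbb P_{X_1X_2}$ with respect to $\mathbb P_X\otimes\mathbb P_X$ is
$$r(x,x')=\sum_{y:\pi_y>0}\frac{p_x(y)\,p_{x'}(y)}{\pi_y}.$$
Its diagonal defines the order-2 information of Sibson [1969] for the channel from $Y$ to $X$:
$$I_2=2\log\mathbb E\sqrt{r(X,X)}.$$
Jensen's inequality and $\mathbb E\,p_X(y)^2\le\pi_y$ give
$$I_{\rm SL}=\mathbb E\,D_{\rm KL}(p_X\|\pi)\le\mathbb E\log r(X,X)\le I_2\le\log\mathbb E\,r(X,X)\le\log K. \tag{3}$$

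**Information combining.** By (2), a lower bound on $I_{\rm CL}$ limits what two looks through one channel reveal about its input. For uniform binary inputs and output-symmetric channels, this problem is solved. The erasure channel is extremal, which gives $I_{\rm CL}\ge I_{\rm SL}^2/\log2$ [Land et al., 2005; Sutskover et al., 2005].

For general channels, the main combining theorem of Erez et al. [2024] bounds $I_{\rm CL}$ from above. They also record a bound in our direction, which requires comparing the channel with a more capable erasure channel. To our knowledge, the sharp inequality below for arbitrary $K$-ary channels is new. Erasure is far from extremal when $K$ is large.

**Designs in information theory.** Incident point–line pairs are a classical example in the study of common information [Muchnik, 1998]. Block designs also give optimal locally private estimators [Park et al., 2023]. The closest use of designs is by Gorle and Weissman [2026]. They study repeated uniform reads from a $k$-subset of a fixed finite output alphabet, and show that weighted designs are the optimal input priors. In our problem only the number of inputs is bounded. The channel and its output alphabet are arbitrary, and the subset structure is a conclusion.

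**Frame potentials.** Our main proof extends the trace argument of Welch [1974]. Ehler and Okoudjou [2012] compare $|s|^p$ with $s^2$ to show that orthonormal bases minimize the $p$-frame potential for $p<2$. We make a similar comparison for the entropy function and for vectors of varying length.

**Contrastive and supervised losses.** Arora et al. [2019] and Bao et al. [2022] compare the two losses of a given encoder under same-class sampling. We instead compare the MI values that the losses are meant to estimate.

## 3 Disagreement of the Two Benchmarks

We first examine a synthetic family for which both targets can be computed.

**Block Dataset.** Fix a family of $k$-subsets of $[K]$, called blocks, such that all labels lie in the same number of blocks. Let $X$ be a uniform block and $Y$ a uniform element of $X$. This models an image with $k$ valid labels, of which an annotator records one. The dataset is balanced, and $I_{\rm SL}=\log(K/k)$.

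**Agreeing Case.** If the blocks partition $[K]$, then $X_1=X_2$ and $I_{\rm CL}=I_{\rm SL}$. With $K=993$ and three blocks, both targets are 1.10 nats.

**Disagreeing Case.** For $1<k<K$, a *symmetric $(K,k)$ design* consists of $K$ blocks of size $k$, such that each label lies in $k$ blocks and any two blocks share $k(k-1)/(K-1)$ labels. In its block dataset, $X_1=X_2$ has probability $1/k$, and all ordered pairs of distinct blocks are equally likely. Hence
$$I_{\rm CL}=d(1/k\,\|\,1/K),\qquad d(a\|b)=a\log\frac ab+(1-a)\log\frac{1-a}{1-b}. \tag{4}$$
The lines of a projective plane of order $q$ form such a design, with $K=q^2+q+1$ and $k=q+1$. As $q\to\infty$ through prime powers,
$$I_{\rm SL}=\tfrac12\log K-o(1),\qquad I_{\rm CL}\sim\frac{\log K}{2\sqrt K}\longrightarrow0.$$
For $q=31$ we have $K=993$, $I_{\rm SL}\approx3.43$ and $I_{\rm CL}\approx0.078$.

The two benchmarks thus rank these datasets in opposite orders. On the projective plane, no valid variational lower bound can have a population value above 0.078 nats on the contrastive benchmark, whatever its critic, regularizer or batch size.

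## 4 Bounding the Contrastive Benchmark

We now show that no dataset separates the two targets further. All proofs are in the Appendix. Define
$$\Phi_K(t)=d\big(e^t/K\,\big\|\,1/K\big),\qquad 0\le t\le\log K.$$
This function increases strictly from $0$ to $\log K$.

**A bound for every dataset.** *Symmetric label noise* with accuracy $\alpha$ is the balanced dataset in which $X=Y$ with probability $\alpha$, and $X$ is otherwise uniform on the other labels.

**Theorem 1.** *Every dataset with $K$ labels satisfies*
$$I_{\rm CL}\ \ge\ \Phi_K(I_2)\ \ge\ \Phi_K(I_{\rm SL}).$$
*For every $K$ and every value of $I_2$ in $[0,\log K]$, symmetric label noise attains the first inequality.*

If $X$ were uniform on $K$ values, the bound would follow by applying data processing to the event $X_1=X_2$. For continuous samples that event has probability zero. The proof uses instead the fact that $r$ is a positive semidefinite kernel of rank at most $K$.

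**Relation to classification accuracy.** The benchmarks of Choi and Lee report accuracy alongside MI. Theorem 1 gives the exact lower boundary relating the two.

**Corollary 2.** *If some classifier has accuracy $\alpha\ge1/K$ on a balanced dataset, then*
$$I_{\rm CL}\ge d\Big(\alpha^2+\frac{(1-\alpha)^2}{K-1}\,\Big\|\,\frac1K\Big).$$
*Equality is attained for every $K$ and $\alpha$.*

**The equality cases.** For Shannon's MI, the examples of Section 3 are the only way to attain the bound.

**Theorem 3.** *Suppose $0<I_{\rm SL}<\log K$. Then $I_{\rm CL}=\Phi_K(I_{\rm SL})$ if and only if $p_X$ is the uniform distribution on a uniformly random block of a symmetric $(K,k)$ design, where $k=Ke^{-I_{\rm SL}}$. In that case the dataset is balanced.*

*Consequently, for integers $1<k<K$,*
$$\mathcal J_K\big(\log(K/k)\big)=d(1/k\,\|\,1/K)\iff\text{a symmetric }(K,k)\text{ design exists.}$$

For $(K,k)=(q^2+q+1,q+1)$, the condition is the existence of a projective plane of order $q$. For $(4n-1,2n-1)$ with $n\ge2$, it is the existence of a Hadamard matrix of order $4n$ [Colbourn and Dinitz, 2007]. Thus the bound is attained at $(91,10)$. It is not attained at $(111,11)$, since there is no plane of order 10 [Lam et al., 1989].

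**Beyond half of the label entropy.** Above $\frac12\log K$, the term $2I_{\rm SL}-\log K$ in (2) is positive. What remains to be bounded is the uncertainty left by two samples.

Call a dataset *flat* if $p_X$ is almost surely uniform on its support, whose size may vary. A *Steiner system* $S(2,k,K)$ is a family of $k$-blocks in which each pair of labels lies in exactly one block.

**Theorem 4.** *Consider a balanced dataset, and let $h=H(Y|X)$.*

*(a) If the dataset is flat, then*
$$H(Y|X_1,X_2)\ge\frac{h(e^h-1)}{K-1}.$$
*For $h>0$, equality holds exactly when the support of $p_X$ is a uniformly random block of a Steiner system $S(2,e^h,K)$.*

*(b) There is an absolute constant $C$ such that, with or without flatness,*
$$H(Y|X_1,X_2)\ge\frac{(\sqrt h-C)_+^2\,e^h}{K-1}.$$

Flatness cannot be dropped from (a). The binary Z-channel with crossover probability $\eta\to0$ has $h\sim\frac\eta2\log\frac1\eta$ and $H(Y|X_1,X_2)\sim\eta^2\log\frac1\eta=o(h^2)$.

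**Tightness for arbitrary $K$.** Designs exist only for special parameters. Datasets built from pairwise independent hashing [Carter and Wegman, 1979] show that our bounds remain accurate at the others.

**Theorem 5.** *Fix $\varepsilon>0$.*

*(a) For all $K\ge K_0(\varepsilon)$ and $0\le t\le\frac12\log K-\varepsilon$,*
$$\frac{t^2e^t}{(2+t)K}\ \le\ \Phi_K(t)\ \le\ \mathcal J_K(t)\ \le\ 63\,\frac{t^2e^t}{(2+t)K}.$$
*For $\varepsilon=\log4$, this holds for every $K$. If $K=2^n$ and $t=b\log2$ for an integer $1\le b\le n/2$, the same chain holds with $1+2/t$ in place of $63$.*

*(b) If $t\ge\frac12\log K+\varepsilon$ and $\log K-t\to\infty$, then*
$$\mathcal J_K(t)=2t-\log K+(1+o(1))\,(\log K-t)\,e^{-t}.$$

*(c) As $K\to\infty$, $\mathcal J_K(t)-(2t-\log K)_+\to0$ uniformly in $t\in[0,\log K]$.*

## 5 Comparisons

### 5.1 Comparison on Explicit Datasets

Table 1 evaluates the bounds from closed forms. The designs are listed in Colbourn and Dinitz [2007].

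| Dataset | $K$ | $I_{\rm SL}$ | Chain rule bound | $\Phi_K(I_{\rm SL})$ | True $I_{\rm CL}$ |
|---|---|---|---|---|---|
| Three superclasses | 993 | 1.099 | 0 | 0.0013 | 1.099 |
| Erasure | 993 | 3.435 | 0 | 0.0776 | 1.710 |
| Projective plane, $q=31$ | 993 | 3.435 | 0 | **0.0776** | **0.0776** |
| Symmetric design, $k=45$ | 100 | 0.799 | 0 | **0.0056** | **0.0056** |
| Hashing, $b=4$ (Appendix A.5) | 1024 | 2.773 | 0 | 0.0288 | 0.0433 |
| Steiner system, $k=4$ | 100 | 3.219 | 1.833 | 0.596 | 1.875 |

*Table 1: Values in nats. Bold entries mark equality in Theorem 1. In the last row, (2) and Theorem 4(a) give the true value.*

The second and third rows have the same supervised target. The erasure channel, which is extremal in the binary symmetric theory, has a contrastive target 22 times the minimum.

### 5.2 Comparison with Fano's Inequality

Suppose a classifier reaches 50% accuracy on 1000 balanced classes. Fano's inequality gives $I_{\rm SL}\ge2.76$. This is below $\frac12\log K$, so the chain rule yields nothing. Corollary 2 gives $I_{\rm CL}\ge1.166\ldots$, which is the best possible bound.

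## 6 Conclusion

Without the single-label assumption, a sample can carry almost half of the label entropy while two samples of the same class are nearly independent. We proved a lower bound on their MI for every dataset with finitely many labels, and identified its nontrivial equality cases as the symmetric designs. For balanced labels, we obtained the exact lower boundary in terms of accuracy and described the worst case on both sides of $\frac12\log K$.

## Limitations and Future works

We do not determine $\mathcal J_K(t)$ exactly for all parameters. By Theorem 3, doing so includes the existence problem for symmetric designs. It may still be possible to reduce the constant in Theorem 5(a) with approximate designs. Within $o(1)$ of the threshold, and for general $K$, we locate the minimum only up to an additive $o(1)$. The constant in Theorem 4(b) is large, so that statement is useful only asymptotically.

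All results concern population quantities, and they require the two samples to come from the same channel. If $Y=(A,B)$ has independent parts and the views are $A$ and $B$, their MI is zero.

## Appendix A: Proofs

Throughout, $\phi(u)=u\log u-u+1$, and $X'$ is an independent copy of $X$. Thus $\mathbb E\,r(X,X')=1$ and $I_{\rm CL}=\mathbb E\,\phi(r(X,X'))$.

### A.1 A Welch bound for entropy

For $a\ge-1$, Taylor's formula gives
$$\phi(1+a)=a^2c(a),\qquad c(a)=\int_0^1\frac{1-s}{1+sa}\,ds.$$
The function $c$ is positive and strictly decreasing.

**Lemma 6.**

1. *$c(\sqrt{ab})\ge\sqrt{c(a)c(b)}$ for $a,b>0$.*
2. *$(2+t)\,\phi(e^t)\ge t^2e^t$ for $t\ge0$.*
3. *$g(u)=\sqrt{\phi(u^2)}$ is convex on $[1,\infty)$.*

*Proof.* (1) It suffices to show that $s\mapsto\log\phi(1+e^s)$ is concave. With $a=e^s$, its derivative is $a\log(1+a)/\phi(1+a)>0$. The reciprocal of this derivative is
$$1+\frac1a-\frac1{\log(1+a)}.$$
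The derivative of this expression in $a$ is $-a^{-2}+\big((1+a)\log^2(1+a)\big)^{-1}$. It is nonnegative because $\log(1+a)\le a/\sqrt{1+a}$, which is the inequality $z\le\sinh z$ at $z=\frac12\log(1+a)$. So the reciprocal increases, and concavity follows.

(2) The difference of the two sides is
$$(t-2)e^t+t+2=2(e^t+1)\big(\tfrac t2-\tanh\tfrac t2\big)\ge0.$$

(3) Let $F(u)=\phi(u^2)$ and $t=2\log u$. Then $F'=2ut$ and $F''=2t+4$. By part (2),
$$2FF''-(F')^2=4\big[(2+t)\phi(e^t)-t^2e^t\big]\ge0.$$
Hence $\sqrt F$ is convex for $u>1$, and continuity covers $u=1$. ∎

**Lemma 7.** *Let $V,V'$ be i.i.d. bounded random vectors in $\mathbb R^K$ with $\langle V,V'\rangle\ge-1$ almost surely. Then*
$$\mathbb E\,\phi(1+\langle V,V'\rangle)\ge\frac1K\Big(\mathbb E\sqrt{\phi(1+|V|^2)}\Big)^2.$$

*Proof.* By Cauchy–Schwarz, the monotonicity of $c$, and Lemma 6(1),
$$\phi(1+\langle v,v'\rangle)\ \ge\ \langle v,v'\rangle^2\,c(|v||v'|)\ \ge\ \langle v,v'\rangle^2\sqrt{c(|v|^2)\,c(|v'|^2)}. \tag{5}$$
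If either vector is zero, all three terms vanish. Let $M=\mathbb E\big[\sqrt{c(|V|^2)}\,VV^\top\big]$. The expectation of the right side of (5) is $\operatorname{tr}M^2$. Since $M$ is symmetric,
$$\operatorname{tr}M^2\ge(\operatorname{tr}M)^2/K, \tag{6}$$
with equality only if $M$ is a multiple of the identity. Finally, $\operatorname{tr}M=\mathbb E\sqrt{\phi(1+|V|^2)}$. ∎

### A.2 Proof of the main inequality

*Proof of Theorem 1.* The second inequality follows from (3). For the first, we expand the entropy around a level $\tau\in(0,1]$, to be chosen at the end.

Put $\beta=1-\sqrt{1-\tau}$, so that $2\beta-\beta^2=\tau$. Define $v_x\in\mathbb R^K$ by
$$v_x(y)=\frac{p_x(y)-\beta\pi_y}{\sqrt{\tau\pi_y}},$$
with $v_x(y)=0$ when $\pi_y=0$. These vectors are bounded, and
$$1+\langle v_x,v_{x'}\rangle=r(x,x')/\tau\ge0.$$
Apply Lemma 7 to $v_X$, and then Jensen's inequality with Lemma 6(3):
$$\mathbb E\,\phi\Big(\frac{r(X,X')}\tau\Big)\ \ge\ \frac1K\Big(\mathbb E\,g\big(\sqrt{r(X,X)/\tau}\big)\Big)^2\ \ge\ \frac1K\,\phi\Big(\frac{e^{I_2}}\tau\Big). \tag{7}$$
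Multiplied by $\tau$, the left side equals $I_{\rm CL}-\log\tau-1+\tau$. With $\gamma=e^{I_2}/K\in[1/K,1]$, inequality (7) therefore reads
$$I_{\rm CL}\ge\gamma\log(K\gamma)+(1-\gamma)\log\tau+(1-\gamma)-\tau\Big(1-\frac1K\Big).$$
If $\gamma<1$, choose
$$\tau=\frac{1-\gamma}{1-1/K}. \tag{8}$$
The last two terms cancel, leaving $d(\gamma\|1/K)=\Phi_K(I_2)$. If $\gamma=1$, let $\tau\to0$.

For sharpness, let $\Gamma(\alpha)=\alpha^2+(1-\alpha)^2/(K-1)$. Under symmetric label noise, $r(x,x)=K\Gamma(\alpha)$ and $\mathbb P(X_1=X_2)=\Gamma(\alpha)$. The law of $(X_1,X_2)$ is constant on the diagonal and constant off it. Hence $I_{\rm CL}=d(\Gamma(\alpha)\|1/K)=\Phi_K(I_2)$. As $\alpha$ ranges over $[1/K,1]$, so does $\Gamma(\alpha)$. ∎

*Proof of Corollary 2.* Let $\hat y$ be the classifier and $a_x=p_x(\hat y(x))$, so that $\mathbb E\,a_X=\alpha$. Cauchy–Schwarz on the other $K-1$ coordinates gives
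$$r(x,x)=K|p_x|^2\ge K\Gamma(a_x).$$
The function $\sqrt\Gamma$ is the Euclidean norm of an affine map, so it is convex. Jensen's inequality gives $e^{I_2}\ge K\Gamma(\alpha)$, and Theorem 1 applies. Symmetric label noise with $\hat y(x)=x$ attains equality. ∎

### A.3 Characterization of equality

*Proof of Theorem 3.* Both targets depend only on the law of $p_X$. So (4) proves sufficiency. For necessity, suppose $I_{\rm CL}=\Phi_K(I_{\rm SL})$, and put $R=e^{I_{\rm SL}}\in(1,K)$.

i) *Each posterior is a conditioned prior.* Theorem 1 and the strict monotonicity of $\Phi_K$ give $I_2=I_{\rm SL}$. So the first two inequalities in (3) are equalities. The second forces $r(X,X)=R$ almost surely. The first forces $p_X(y)/\pi_y$ to be constant on the support $B_X$ of $p_X$, and this constant is $r(X,X)$. Thus, almost surely,
$$p_X(y)=R\,\pi_y\,\mathbf 1\{y\in B_X\}. \tag{9}$$
Call $B\subseteq[K]$ a block if $\mathbb P(B_X=B)>0$.

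ii) *There are $K$ equally likely blocks.* Choose $\tau$ by (8). The vector $v_x=v_B$ depends only on the block, and $|v_B|^2=\ell:=R/\tau-1>0$. Equality must hold in (6), and in (5) for every pair of blocks.

Since $c$ is strictly decreasing, equality in (5) forces $\langle v_B,v_{B'}\rangle\in\{0,\ell\}$. The value $\ell$ means $v_B=v_{B'}$, hence $B=B'$. Distinct blocks therefore have orthogonal vectors. The nonzero eigenvalues of $M$ are then the numbers $\ell\sqrt{c(\ell)}\,\mathbb P(B_X=B)$. As $M$ is a positive multiple of the identity, there are exactly $K$ blocks, each of probability $1/K$.

iii) *The blocks form a design.* By (9), $\mathbb E\,p_X(y)^2=R\pi_y^2$. Hence $\mathbb E\,v_X(y)^2=\ell\pi_y$ for every $y$. The diagonal of $M$ is constant, so $\pi$ is uniform.

Summing (9) over $y$ shows that every block has size $k=K/R$. Taking expectations in (9) shows that every label lies in $k$ blocks. For $B\ne B'$, orthogonality gives
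$$\frac{K|B\cap B'|}{k^2}=\tau=\frac{1-1/k}{1-1/K}.$$
Thus $|B\cap B'|=k(k-1)/(K-1)$.

iv) *The minimum $\mathcal J_K(t)$ is attained.* The possible laws $\mu$ of $p_X$ in balanced datasets are exactly the probability measures on the simplex with uniform mean. Indeed, any such measure is realized by drawing $X\sim\mu$ and then $Y$ from the distribution $X$. This set of measures is weakly compact, and the functionals
$$I_{\rm SL}=\int(\log K-H(p))\,d\mu(p),\qquad I_{\rm CL}=\iint\phi(K\langle p,p'\rangle)\,d\mu(p)\,d\mu(p')$$
are weakly continuous. An erasure channel realizes every $t\in[0,\log K]$. So the minimum is attained, and the last assertion of the theorem follows from the first. ∎

### A.4 The uncertainty left by two samples

Let $p$ be a distribution on $[K]$ and let $\delta\in(0,1]$. For $y$ in the support of $p$, put
$$A_y=\{z\ne y:\ p(z)\ge\delta\,p(y)\},\qquad N_y=|A_y|.$$
Define
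$$\Psi(p,\delta)=\sum_{y:p(y)>0}p(y)\sqrt{N_y\log(1+\delta^2N_y)}.$$

**Lemma 8.** *For a balanced dataset and any measurable choice $\delta=\delta(p)$,*
$$H(Y|X_1,X_2)\ge\frac{\big(\mathbb E\,\Psi(p_X,\delta(p_X))\big)^2}{K-1}.$$

*Proof.* Write $p=p_X$ and $p'=p_{X'}$, and mark the quantities attached to $p'$ with primes. By Bayes' rule,
$$H(Y|X_1,X_2)=K\,\mathbb E\sum_y p(y)p'(y)\log\Big(1+\sum_{z\ne y}\frac{p(z)p'(z)}{p(y)p'(y)}\Big), \tag{10}$$
where the outer sum runs over the common support. Let $n=|A_y\cap A_y'|$. The logarithm in (10) is at least $\log(1+\delta\delta'n)$.

The function $s\mapsto\log\log(1+e^s)$ is concave. Indeed, its derivative is $(1-e^{-u})/u$ at $u=\log(1+e^s)$, and this decreases in $u$. Also, $w_\delta(n)=\sqrt{\log(1+\delta^2n)/n}$ is strictly decreasing in $n\ge1$. Hence, for $n\ge1$,
$$\log(1+\delta\delta'n)\ \ge\ n\,w_\delta(n)\,w_{\delta'}(n)\ \ge\ n\,w_\delta(N_y)\,w_{\delta'}(N_y'). \tag{11}$$
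Set $\psi_{yz}(p)=p(y)\,w_\delta(N_y)$ if $p(y)>0$ and $z\in A_y$, and $\psi_{yz}(p)=0$ otherwise. Combining (10) and (11) with independence and Cauchy–Schwarz,
$$H(Y|X_1,X_2)\ \ge\ K\sum_{y\ne z}(\mathbb E\,\psi_{yz})^2\ \ge\ \frac1{K-1}\Big(\mathbb E\sum_{y\ne z}\psi_{yz}\Big)^2. \tag{12}$$
The sums run over ordered pairs, and $\sum_{y\ne z}\psi_{yz}=\Psi$. ∎

**Lemma 9.** *There is an absolute constant $C\ge6$ such that, for every $p$, with $H=H(p)$ and $s=\sqrt H$,*
$$\Psi(p,e^{-2s})\ge(s-C)_+\,e^{H/2}.$$

*Proof.* Put $C_0=1+2\sum_{j\ge0}(j+2)^2e^{-j/3}$ and $C=2C_0+4$. We may assume $s>C$. Let $\delta=e^{-2s}$ and $U(y)=-\log p(y)-H$. Under $p$, the variable $U$ has mean zero. For integers $j\ge0$, let $\theta_j=\mathbb P(j\le U<j+1)$.

i) Suppose $\theta_j\ge2e^{-j/3}$ for some $j$. Each label at this level has probability at most $e^{-H-j}$, so the level contains at least $2e^{H+2j/3}$ labels. Their probabilities differ by a factor of at most $e\le1/\delta$. Each of them therefore satisfies
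$$N_y\ge e^{H+2j/3},\qquad\log(1+\delta^2N_y)\ge s^2-4s\ge s^2/4.$$
This level alone gives $\Psi\ge2e^{-j/3}\cdot e^{H/2+j/3}\cdot s/2=s\,e^{H/2}$.

ii) Otherwise $\mathbb E(1+U_+)^2\le C_0$, and so $\mathbb E\,U_-=\mathbb E\,U_+\le C_0$. It follows that
$$\mathbb P(U<-s)\le C_0/s,\qquad\mathbb E\big[(1+U)\mathbf 1\{U>s\}\big]\le C_0/s.$$
The number of labels with $U\le s$ is
$$e^H\,\mathbb E\big[e^U\mathbf 1\{U\le s\}\big]\ \ge\ e^H\,\mathbb E\big[(1+U)\mathbf 1\{U\le s\}\big]\ \ge\ e^H(1-C_0/s).$$
If $U(y)\ge-s$, all these labels lie in $A_y\cup\{y\}$. Since $e^{-H}\le1/s$, every such $y$ satisfies
$$N_y\ge e^H\Big(1-\frac{C_0+1}s\Big)\ge\frac{e^H}2,\qquad\log(1+\delta^2N_y)\ge s^2-4s-1\ge(s-3)^2.$$
Summing over these $y$,
$$\Psi\ge\Big(1-\frac{C_0}s\Big)\Big(1-\frac{C_0+1}s\Big)\Big(1-\frac3s\Big)s\,e^{H/2}\ge(s-C)\,e^{H/2}.\qquad∎$$

*Proof of Theorem 4.* (a) Take $\delta=1$. If $p$ is uniform on $m$ labels, then $\Psi(p,1)=\sqrt{(m-1)\log m}=f(H(p))$, where
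$$f(t)=\sqrt{t(e^t-1)}=t\Big(\int_0^1e^{st}\,ds\Big)^{1/2}.$$
The last factor is log-convex and strictly increasing, so $f$ is strictly convex on $[0,\infty)$. Lemma 8 and Jensen's inequality give the bound.

Suppose equality holds and $h>0$. Strict convexity forces all supports to have size $k=e^h$. Equality in (11) forces two supports of positive probability that share at least two labels to coincide. Equality in the last step of (12) forces all pairs of labels to be covered with the same positive probability. Hence each pair lies in exactly one support, and the supports are equally likely.

Conversely, in a Steiner system each label lies in $(K-1)/(k-1)$ blocks, and two distinct blocks through $Y$ determine $Y$. So $H(Y|X_1,X_2)=\frac{k-1}{K-1}\log k$.

(b) The function $(\sqrt t-C)_+e^{t/2}$ vanishes on $[0,C^2]$. For $t>C^2$ it is increasing, with second derivative
$$e^{t/2}\Big(\frac{\sqrt t-C}4+\frac1{2\sqrt t}-\frac1{4t^{3/2}}\Big)>0.$$
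It is therefore convex. Combine Lemmas 8 and 9 with Jensen's inequality. ∎

### A.5 Constructions for arbitrary $K$

We use two elementary observations.

*Erasing.* Keep each sample with probability $\theta$, independently, and otherwise replace it by a new symbol. This multiplies $I_{\rm SL}$ by $\theta$ and $I_{\rm CL}$ by $\theta^2$. So every balanced dataset gives
$$\mathcal J_K(t)\le(t/I_{\rm SL})^2\,I_{\rm CL}\qquad\text{for }0<t\le I_{\rm SL}. \tag{13}$$
In particular, $\mathcal J_K$ is nondecreasing.

*Hashing.* Let $X=(G,Z)$, where the seed $G$ is uniform on $N$ values and independent of $Y$, and $Z$ takes $q$ values. Suppose that $Z_1$ and $Z_2$ are independent given any two distinct seeds. Then
$$I_{\rm CL}=I(Z_1;Z_2\,|\,G_1,G_2)\le\frac{\log q}N. \tag{14}$$

**Lemma 10.** *Let $2^n\le K<2^{n+1}$, and let $1\le b\le n/2$ be an integer. Some balanced dataset with $K$ labels has*
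$$I_{\rm SL}\ge(b-1)\log2,\qquad I_{\rm CL}\le2^{b-n}\,b\log2.$$
*If $K=2^n$, it has $I_{\rm SL}=b\log2$.*

*Proof.* Write $K=\sum_{j\in D}2^{n-j}$ in binary, so that $0\in D$. Split the labels into groups of sizes $2^{n-j}$, $j\in D$. Let $\mathbb F$ be the field of order $2^{n-b}$, and let $\Lambda:\mathbb F\to\mathbb F_2^b$ be a surjective $\mathbb F_2$-linear map. The seed $G$ is uniform on $\mathbb F$.

For $j\le b$, identify group $j$ with the pairs $(a,u)\in\mathbb F\times\mathbb F_2^{b-j}$, and set
$$Z=\Lambda(aG)+(u,\xi),$$
where $\xi$ consists of $j$ fresh uniform bits. For $j>b$, let $Z$ consist of $b$ fresh uniform bits.

Given $G$, the output $Z$ is uniform. Moreover,
$$H(Z|G,Y)\le\frac{\sum_{j\in D}j\,2^{-j}}{\sum_{j\in D}2^{-j}}\,\log2\le\log2,$$
because $\sum_{j\in D}(j-1)2^{-j}\le-1+\sum_{j\ge1}(j-1)2^{-j}=0$. This conditional entropy is zero when $D=\{0\}$. Since $I_{\rm SL}=b\log2-H(Z|G,Y)$, both claims about $I_{\rm SL}$ follow.

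Now fix distinct seeds $g,g'$ and a group $j\le b$. The vector $(u,\xi_1)$ is uniform and independent of $(a,\xi_1+\xi_2)$, so the same holds for $Z_1$. The sum
$$Z_1+Z_2=\Lambda(a(g+g'))+(0,\xi_1+\xi_2)$$
is a function of $(a,\xi_1+\xi_2)$, and it is uniform because $g+g'\ne0$. Thus $(Z_1,Z_2)$ is uniform within the group. This also holds for $j>b$, and hence for the mixture of groups. Apply (14). ∎

*Proof of Theorem 5.* (a) Theorem 1 gives $\Phi_K\le\mathcal J_K$. By Lemma 6(2),
$$\Phi_K(t)=\frac1K\,\phi(e^t)+\frac{K-1}K\,\phi\Big(\frac{K-e^t}{K-1}\Big)\ge\frac{t^2e^t}{(2+t)K}.$$

The upper bound is trivial at $t=0$. Suppose first that $0<t\le\frac12\log K-\log4$. Take $b=\lceil t/\log2\rceil+1$ and $t_0=(b-1)\log2\ge\max(t,\log2)$. Then $2^b\le4e^t\le\sqrt K$, so Lemma 10 applies. Since $b\log2\le2t_0$ and $2^{-n}\le2/K$, it gives
$$I_{\rm SL}\ge t_0,\qquad I_{\rm CL}\le16\,t_0\,e^t/K.$$
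By (13),
$$\mathcal J_K(t)\le\frac{16\,t^2e^t}{K\max(t,\log2)}\le16\Big(1+\frac2{\log2}\Big)\frac{t^2e^t}{(2+t)K},$$
and the constant is less than 63.

Suppose next that $\frac12\log K-\log4<t\le\frac12\log K-\varepsilon$. For large $K$, the prime number theorem with its classical error term gives a prime $m$ with
$$(1-\log^{-2}K)\sqrt K\le m\le\sqrt K.$$
Identify $m^2$ of the labels with pairs $(a,u)\in\mathbb F_m^2$. Let $G$ be uniform on $\mathbb F_m$. Set $Z=aG+u$ for these labels, and let $Z$ be a fresh uniform element for the others.

Then $I_{\rm SL}=(m^2/K)\log m=\frac12\log K-o(1)$, which exceeds $t$ for large $K$. For distinct seeds, $(Z_1,Z_2)$ is uniform. By (13) and (14),
$$\mathcal J_K(t)\le\frac{\log m}m\le(4+o(1))\frac{t^2e^t}{(2+t)K},$$
uniformly over this range of $t$.

If $K=2^n$ and $t=b\log2$, Lemma 10 gives $\mathcal J_K(t)\le te^t/K$ directly. This is the stated bound with constant $1+2/t$.

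(b) Let $h=\log K-t$. Identity (2) and Theorem 4(b) give
$$\mathcal J_K(t)-(2t-\log K)\ge(\sqrt h-C)_+^2\,e^{-t}=(1-o(1))\,h\,e^{-t}.$$

For the upper bound, let $m$ be the largest prime not exceeding $e^t$. By the prime number theorem, $m=(1-o(1))e^t$, so $m\ge\sqrt K$ for large $K$. Identify the labels with any $K$ distinct points $(a,u)\in\mathbb F_m^2$, and set $X=(G,aG+u)$ with $G$ uniform on $\mathbb F_m$.

Then $I_{\rm SL}\le\log m\le t$, so $h_0:=H(Y|X)\ge h$. Two samples with distinct seeds determine $Y$, and two samples with equal seeds coincide. Hence $H(Y|X_1,X_2)=h_0/m$.

Now replace each sample by its label, marked as such, independently with probability $1-h/h_0$. The new dataset has $H(Y|X)=h$ and $H(Y|X_1,X_2)=(h/h_0)^2h_0/m\le h/m$. By (2),
$$\mathcal J_K(t)\le2t-\log K+h/m. \tag{15}$$
This matches the lower bound.

(c) Identity (2) gives $\mathcal J_K(t)\ge(2t-\log K)_+$. The proof of (15) does not use $h\to\infty$. So for large $K$ it holds for all $t\ge t_+:=\frac12\log K+\varepsilon$, the case $h=0$ being trivial. On this range the excess over $2t-\log K$ is at most $(\log K)/\sqrt K$. For $t\le t_+$, monotonicity gives
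$$\mathcal J_K(t)\le\mathcal J_K(t_+)\le2\varepsilon+\frac{\log K}{\sqrt K}.$$
Let $K\to\infty$ and then $\varepsilon\to0$. ∎
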